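# Self-Avoiding Calibration: Exactly Unbiased Relation Learning and Its Information Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a compatibility score through Sinkhorn calibration avoids modeling the marginals, but calibrating on a finite batch biases the learned relation. We express the calibration gradient as a sum over closed walks and delete the walks that revisit a pair. For a correctly specified score on arbitrary standard Borel spaces, the true relation minimizes the resulting expected loss at every batch size $b\ge2$. We then ask when this exactness costs no information. For bounded centered features and maximal correlation bounded away from one, we bound the distance between the corrected gradient and the score of a learner who knows both marginals. The correction takes $b^2\,\mathrm{polylog}\,b$ operations after calibration. For $d$-fold products of any strictly positive finite model, with $b=e^{Rd}$, there is a sharp transition where $R$ equals the mutual information per coordinate. Above it, efficiency tends to one, and for linear scores a single dataset of that size yields an efficient estimator. Below it, every gradient that is unbiased for all marginals has efficiency tending to zero, even with a proportional number of unpaired observations.

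## 1 Introduction

A learner who matches images to captions, or the outcomes of one policy to those of another, needs the relation between two variables and would rather not model their marginals. Calibration makes this possible. It rescales the rows and columns of a score matrix until the marginal constraints hold, and the score is trained to put mass on the observed pairs.

The PACT analysis (Anonymous, 2027) shows that this procedure is biased. On fixed finite supports it finds an objective bias of order $1/b$ and cancels that order with a split jackknife. The leading coefficient is a sum over dependence modes, and the expansion does not cover models whose number of modes grows with the batch. High-dimensional data can have exponentially many. Conditioning on the two unordered samples removes the bias, but leads to a permanent. Can the bias be removed entirely at roughly the cost of calibration? And how large must a batch be before ignorance of the marginals costs nothing?

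We answer these questions for correctly specified scores with *self-avoiding calibration*. Our contributions are:

1. **Exactness at every batch size.** The corrected loss is convex in the score and ignores row and column terms. Its expectation is minimized exactly at the true relation. For identifiable linear scores with bounded features, stochastic gradient descent converges to the truth at any fixed $b\ge2$.
2. **Known-marginal efficiency from pairs alone.** For bounded centered features and a spectral gap, we bound the efficiency loss through the tail of the pointwise mutual information. The bound involves no support size, dimension, or smoothness.
3. **A matching converse.** We bound the efficiency of every gradient that is unbiased for all marginals. For products of strictly positive finite models, the two bounds meet at $\log b\sim I(X;Y)$.

## 2 Related Work

**Bias correction.** Split jackknives cancel leading bias terms (Dhaene & Jochmans, 2015; Anonymous, 2027). Projected scores and higher-order orthogonalization cancel any fixed number of them (Waterman & Lindsay, 1996; Bonhomme et al., 2026). The limit theory of the latter keeps the nuisance dimension of each unit bounded. Deleting repeated indices is also the mechanism behind higher-order influence functions (Robins et al., 2008).

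**Exact objectives.** Conditional likelihood is the classical optimal exact method (Godambe, 1976). The closest work to ours is Sei & Yano (2024). They develop it for this model, compute it by Markov chain Monte Carlo, and show that the unordered samples are asymptotically almost ancillary for a fixed model under covering-number and Lipschitz conditions. Its permanent can be approximated in polynomial time of high degree (Jerrum et al., 2004). Duan et al. (2026) connect such permanents to entropic transport for bounded kernels.

Pairwise swaps give cheap exact objectives without a general efficiency guarantee (Liang & Qin, 2000; Sei & Yano, 2024). Our exactness proof uses the same symmetry, and our loss has the square-root form of minimum probability flow (Sohl-Dickstein et al., 2011). What is new is a choice of cycles and weights that is efficient down to the information threshold, together with the converse.

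**Contrastive learning and information thresholds.** Ranking-based contrastive estimation is consistent with any number of negatives (Ma & Collins, 2018). It needs a score class that also represents the target-side potential, which depends on the marginals. Exponential sample requirements are known for importance sampling (Chatterjee & Diaconis, 2018) and for certifying mutual information (McAllester & Stratos, 2020). We borrow the truncation of a likelihood ratio at the sample size from the former. Our variance argument uses exchangeable pairs, as in Chatterjee (2007).

## 3 Self-Avoiding Calibration and Relation Learning

### 3.1 Preliminary

**Couplings and scores.** Let $\pi^\star$ be a law on a product of standard Borel spaces, with marginals $\mu,\nu$. A *score* is a real measurable function $f(x,y)$, with temperature absorbed. Functions of the form $a(x)+a'(y)$ are *additive*. We assume throughout that $\pi^\star$ *has score* $f_\star$, meaning

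$$k:=\frac{d\pi^\star}{d(\mu\otimes\nu)}=\exp\{f_\star(x,y)+a(x)+a'(y)\}\tag{1}$$

for some unknown real functions $a,a'$. The pointwise mutual information is $\log k$.

A batch consists of independent pairs $Z_i=(X_i,Y_i)\sim\pi^\star$, $i\in[b]$. Write $g_{ij}=g(X_i,Y_j)$ and $J=\mathbf 1\mathbf 1^\top/b$. The norm $\|\cdot\|$ is Euclidean or operator, and $\|\cdot\|_1$ is the sum of absolute entries. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Marginal calibration.** Let $P_f$ be the unique doubly stochastic row and column rescaling of $(e^{f_{ij}})$ (Sinkhorn & Knopp, 1967). Up to normalization, the paired PACT loss is

$$L_0(f)=-\sum_i\log(P_f)_{ii}.$$

It is convex, with derivative $\langle P_f-\mathrm{Id},s\rangle$ in direction $s$.

**The known-marginal benchmark.** Call $s$ *centered* if $\mathbb E[s\mid X]=\mathbb E[s\mid Y]=0$ under $\pi^\star$. Suppose the marginals are known and the score moves along a feature. Differentiating the marginal constraints shows that $\log k$ moves along the centered function $s$ that differs from this feature by an additive term. The statistical score of the batch and the Fisher information per pair are then

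$$S=\sum_{i=1}^b s_{ii},\qquad \mathcal I=\mathbb E_{\pi^\star}s^2 .$$

Unpaired observations add nothing to this benchmark. For a nonzero, square-integrable, mean-zero gradient $\psi$, define

$$\operatorname{eff}(\psi)=\frac{(\mathbb E\psi S)^2}{b\,\mathcal I\;\mathbb E\psi^2}\in[0,1].\tag{2}$$

This is its Godambe information divided by the known-marginal information.

### 3.2 The self-avoiding loss

For $\omega\in[b]^m$, with $\omega_{m+1}=\omega_1$, and any matrix $P$, put

$$P(\omega)=\prod_{t=1}^mP_{\omega_t\omega_{t+1}},\qquad \Delta_g(\omega)=\sum_{t=1}^m\big(g_{\omega_t\omega_{t+1}}-g_{\omega_t\omega_t}\big).$$

Additive functions have $\Delta_g=0$. Cyclic symmetry gives

$$\frac bm\sum_{\omega\in[b]^m}P(\omega)\Delta_s(\omega)=b\sum_{i,j}P_{ij}(s_{ij}-s_{ii})(P^{m-1})_{ji}.\tag{3}$$

For $P=P_f$ we have $P^{m-1}\to J$, so (3) tends to the PACT gradient $\langle P-\mathrm{Id},s\rangle$. That gradient is thus a sum over long closed walks. We keep the walks that describe a valid re-pairing of the batch.

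Fix a reference score $\bar f$, such as the current iterate, and let $P=P_{\bar f}$. Fix integers $2\le m\le b$ and $\ell\ge1$. First screen out rows from which the walk mixes slowly. From each $i$, draw $10^4b$ independent samples from row $i$ of $(PP^\top)^\ell$. Put $i$ in $A$ if their empirical law is within $3/16$ of uniform in $\|\cdot\|_1$. Set

$$\chi(\omega)=\begin{cases}0&\text{if }\omega\text{ repeats an index},\\ 1&\text{if its indices are distinct and all in }A,\\ b^{-2}&\text{otherwise.}\end{cases}$$

The **self-avoiding loss** is

$$L(f;\bar f)=\frac{2b}m\sum_{\omega\in[b]^m}\chi(\omega)P(\omega)\,e^{\Delta_{f-\bar f}(\omega)/2}.\tag{4}$$

To compute it, draw $b^2$ independent walks $(\omega_1,\dots,\omega_m)$ with uniform start and transition matrix $P$, and use

$$\widehat L(f;\bar f)=\frac2m\sum_{\text{sampled }\omega}\chi(\omega)P_{\omega_m\omega_1}\,e^{\Delta_{f-\bar f}(\omega)/2}.\tag{5}$$

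Given the batch and $A$, the mean of $\widehat L$ is $L$. Both losses are convex in $f$. Derivatives are always taken in $f$, with $\bar f$ and the walks fixed. Once $P$ is available, the loss and its gradient with respect to the score matrix cost $O(b^2(\ell+m))$ operations (Appendix A).

### 3.3 Exactness at every batch size

**Theorem 1 (Exact objective).** *Assume (1). For every $2\le m\le b$, $\ell\ge1$, and reference score $\bar f$, the minimum of $\mathbb E\widehat L(f;\bar f)$ over all scores is finite. It is attained exactly when $f-f_\star$ is additive $(\mu\otimes\nu)$-almost everywhere. The derivative of $\widehat L$ at $f_\star$ in any bounded direction has mean zero.*

The theorem applies to any score class containing the truth, including neural ones. Training can therefore proceed without enlarging the batch.

**Corollary 1 (Global convergence).** *Let $f_\theta=f_0+\theta^\top g$ and $f_\star=f_{\theta_\star}$. Suppose the finitely many features $g$ are bounded and linearly independent modulo additive functions, almost everywhere. With fresh batches of fixed size and deterministic steps $a_t\ge0$, iterate*

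$$\theta_{t+1}=\theta_t-a_t\nabla_\theta\widehat L(f_\theta;f_{\theta_t})\big|_{\theta=\theta_t},\qquad \sum a_t=\infty,\quad\sum a_t^2<\infty.$$

*Then $\theta_t\to\theta_\star$ almost surely, from any starting point.*

Proofs appear in Appendix B.1.

### 3.4 Efficiency above the information threshold

Exactness alone does not rule out a large loss of information. We control that loss by

$$\varepsilon_b=\mathbb E_{\pi^\star}\min\{1,k/b\},$$

which is small when most pairs have pointwise mutual information well below $\log b$. Say that $\pi^\star$ has *gap* $\gamma\in(0,1]$ if the maximal correlation of $X$ and $Y$ is at most $1-\gamma$.

**Theorem 2 (Known-marginal efficiency).** *Assume (1) with gap $\gamma$. Let $s$ be centered with $|s|\le1$. Suppose $\bar f-f_\star$ is uniformly within $\zeta\ge0$ of an additive function. For $b\ge3$, take*

$$\ell\ge8\gamma^{-1}\log b,\qquad m=\lceil100\,\ell\log b\rceil,\qquad \eta=m^6(\varepsilon_b+\zeta)^{1/16}.$$

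*Let $\widehat\psi$ and $\widehat{\mathcal H}$ be the first and second derivatives of $\widehat L(\cdot\,;\bar f)$ at $f_\star$ in direction $s$. If $\eta\le c$, then $m\le b$ and*

$$\mathbb E(\widehat\psi+S)^2\le Cb\eta,\qquad \mathbb E|\widehat{\mathcal H}-b\mathcal I|\le Cb\eta.\tag{6}$$

*In particular, $\operatorname{eff}(\widehat\psi)\ge1-C\eta/\mathcal I$ when $\mathcal I>0$.*

The learner need not know how to center a feature, since $\Delta$ ignores additive terms. For constant $\gamma$ one can take $m=O(\log^2b)$. The proof occupies Appendices B.2–B.5.

### 3.5 A converse for all unbiased gradients

Now allow $u\ge0$ further independent observations from each marginal. Call a statistic of these data *exact* if it has mean zero under every law with score $f_\star$, whatever the marginals. It may use independent randomization and unlimited computation. By Theorem 1, $\widehat\psi$ is exact.

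**Theorem 3 (Information threshold).** *Assume (1), let $s\neq0$ be bounded and centered, and put $n=b+2u$. Every nonzero square-integrable exact statistic satisfies*

$$\operatorname{eff}(\psi)\le13\,\frac nb\,\frac{\mathbb E_{\pi^\star}\!\left[s^2\min\{1,n/k\}\right]}{\mathbb E_{\pi^\star}s^2}.\tag{7}$$

When $k\gg n$, the partner of an observation can be recognized without being told. Exactness forces the learner to discard the information in such pairs. The proof is in Appendix B.6.

### 3.6 Efficient estimation from one dataset

Theorem 2 tolerates a reference score whose error is far above the sampling error. The uncorrected PACT estimator is accurate enough to supply one.

**Theorem 4 (One dataset).** *Consider a sequence of models $f_\theta=f_0+\theta^\top g$ indexed by $n$, with $\theta$ of fixed dimension and $f_\star=f_{\theta_\star}$. Suppose $g$ differs additively from a centered vector $s$ with $\|s\|\le1$, and put $\mathcal I=\mathbb Ess^\top$. Assume that, for a fixed $a>0$,*

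$$\gamma^{-1}=n^{o(1)},\qquad\|\mathcal I^{-1}\|=n^{o(1)},\qquad\varepsilon_n\le n^{-a}.$$

*Given $n$ pairs, let $\bar\theta$ minimize $L_0$ on $\lceil n/\log n\rceil$ of them. Let $\widehat\theta$ minimize $\widehat L(f_\theta;f_{\bar\theta})$ on the rest, with $\ell=n^{o(1)}$ and $m$ as in Theorem 2. Both minimizers exist with probability tending to one, and*

$$(n\mathcal I)^{1/2}(\widehat\theta-\theta_\star)\Rightarrow\mathcal N(0,\mathrm{Id}).$$

Both optimization problems are convex. The proof is in Appendix B.7.

## 4 Results and Analysis

Theorems 2 and 3 meet when the pointwise mutual information concentrates, as it does for product laws.

**Corollary 2 (Sharp transition).** *Fix a strictly positive law $\pi_1$ on a finite product space, with mutual information $I$, and a centered $s_1\ne0$. Let $\pi^\star=\pi_1^{\otimes d}$, $s=\sum_{t=1}^d s_1(x_t,y_t)$, and $b=\lceil e^{Rd}\rceil$ with $R>0$. As $d\to\infty$:*

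1. *If $R>I$, the self-avoiding gradient at $\bar f=f_\star$, with $\ell=\lceil8\gamma^{-1}\log b\rceil$ for a gap $\gamma$ of $\pi_1$, has efficiency $1-e^{-\Omega(d)}$. Theorem 4 applies with $n=b$ to the family $f_\star+\theta s$, after rescaling $s$.*
2. *If $R<I$ and $u\le be^{o(d)}$, every square-integrable exact gradient has efficiency at most $e^{-\Omega(d)}$.*

*Proof.* Strict positivity gives $\pi_1$ a gap, and products preserve maximal correlation (Witsenhausen, 1975). Dividing $s$ by $d\|s_1\|_\infty$ gives $|s|\le1$ and $\mathcal I\asymp1/d$. The variable $\log k$ is a sum of $d$ bounded independent terms with mean $I$. By Hoeffding's inequality, $\varepsilon_b\le e^{-\Omega(d)}$ in the first case, and $\mathbb E\min\{1,(b+2u)/k\}\le e^{-\Omega(d)}$ in the second. Since $m=O(d^2)$, Theorems 2–4 apply. ∎

For example, take $d$ copies of PACT's binary model, with uniform marginals on $\{-1,1\}^d$ and $f_\theta=\theta\langle x,y\rangle$. The critical rate is $I=\theta\tanh\theta-\log\cosh\theta$. For $\theta\ne0$ this model has $2^d-1$ dependence modes and $I<\log2$. Full efficiency is therefore reached with batches exponentially smaller than the number of unknown marginal probabilities.

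The corollary also says when endpoint data can help in these models. Above the threshold, even infinitely many unpaired observations give no first-order gain over self-avoiding calibration. Below it, no fixed ratio of unpaired to paired data restores a positive fraction of the information to an exact gradient.

## 5 Conclusion

Deleting self-intersecting walks turns the calibration gradient into one that is exactly unbiased at every batch size. Given bounded centered features and a spectral gap, the corrected gradient is also efficient once the batch sufficiently exceeds the typical density ratio. For finite product models this happens at the mutual-information rate, and no exact gradient with a proportional amount of unpaired data achieves it at a lower rate.

# Supplementary Materials

## A Core Algorithm

**Algorithm 1. Self-avoiding calibration**

**Input:** $b$ pairs, scores $f$ and $\bar f$, and lengths $\ell,m$.

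1. Compute $P=P_{\bar f}$ and build alias tables for its rows and columns.
2. From each row, run $10^4b$ walks that alternate $P$ and $P^\top$ for $2\ell$ steps. Form $A$ from their endpoints.
3. Run $b^2$ walks of $m-1$ steps under $P$ from uniform starts. Discard those that repeat an index.
4. Evaluate (5) and accumulate its derivatives in a $b\times b$ matrix.

**Output:** the loss and its gradient with respect to $(f_{ij})$.

Each walk step takes constant time. No derivative passes through the calibration.

## B Proofs

### B.1 Reversal symmetry, Theorem 1, and Corollary 1

Consider triples (batch, $A$, $\omega$) in which $\omega$ has distinct indices. Let $T$ give $X_{\omega_t}$ the new partner $Y_{\omega_{t+1}}$ for every $t$, keep $A$, and reverse $\omega$. Then $T$ is an involution and $\Delta_g\circ T=-\Delta_g$. Put

$$q(\omega)=\chi(\omega)P(\omega)e^{-\Delta_{\bar f}(\omega)/2}=\chi(\omega)\prod_t\sqrt{P_{\omega_t\omega_{t+1}}P_{\omega_t\omega_t}}\in(0,1].$$

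The second equality holds because $\log P-\bar f$ is a sum of row and column terms. Define a measure on triples by

$$\mathsf M[G]=\mathbb E\sum_\omega q(\omega)e^{\Delta_{f_\star}(\omega)/2}\,G .$$

**Lemma 1.** *The measure $\mathsf M$ is finite and invariant under $T$.*

*Proof.* By uniqueness of the scaling, permuting the $Y$'s permutes the columns of $P$. This leaves $PP^\top$ unchanged, and hence the conditional law of $A$. The map $T$ exchanges the two factors under each square root in $q$, so $q\circ T=q$.

Let $\Lambda=\prod_ik_{ii}$. Then $\Lambda\circ T=\Lambda e^{\Delta_{f_\star}}$. With respect to $\mu^{\otimes b}\otimes\nu^{\otimes b}$ times counting measure, which $T$ preserves, $\mathsf M$ has density

$$\Pr(A\mid\text{batch})\;q\,\sqrt{\Lambda\cdot\Lambda\circ T}.$$

This density is $T$-invariant, and it is integrable by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* With $h=f-f_\star$, Lemma 1 gives

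$$\mathbb E\widehat L(f;\bar f)=\frac{2b}m\mathsf M[e^{\Delta_h/2}]=\frac{2b}m\mathsf M[\cosh(\Delta_h/2)].$$

This is minimal exactly when $\Delta_h=0$ almost everywhere for $\mathsf M$. Since $q,k>0$, the condition is

$$\sum_{t=1}^m\{h(x_t,y_{t+1})-h(x_t,y_t)\}=0\qquad(\mu\otimes\nu)^{\otimes m}\text{-a.e.}$$

Additive $h$ satisfy it. Conversely, use Fubini's theorem to fix every variable except $x_1,y_1$. Then $h(x_1,y_1)=h(x_1,y_2)+h(x_m,y_1)+\text{const}$, which is additive. The mean derivative at $f_\star$ in direction $s$ is $(b/m)\mathsf M[\Delta_s]=0$. ∎

*Proof of Corollary 1.* Let $\bar G(\theta)$ be the mean gradient with reference $f_\theta$, and let $h=f_\theta-f_\star$. By Lemma 1,

$$(\theta-\theta_\star)^\top\bar G(\theta)=\frac bm\mathsf M[\Delta_h\sinh(\Delta_h/2)].$$

Replacing $\chi$ by $b^{-2}$ on distinct indices gives a lower bound $U(\theta)$. It is continuous by dominated convergence, and positive for $\theta\ne\theta_\star$ by the preceding proof.

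The sampled gradient has norm at most $G_0=2b^2\sup\|g\|$. Thus $V_t=\|\theta_t-\theta_\star\|^2$ satisfies

$$\mathbb E[V_{t+1}\mid\text{past}]\le V_t-2a_tU(\theta_t)+a_t^2G_0^2 .$$

By the almost-supermartingale theorem (Robbins & Siegmund, 1971), $V_t$ converges and $\sum a_tU(\theta_t)<\infty$ almost surely. A positive limit would eventually confine $\theta_t$ to a compact annulus on which $U$ is bounded away from zero. That contradicts $\sum a_t=\infty$. ∎

### B.2 A comparison matrix

The calibrated matrix may contain nearly isolated pairs. We compare it with a matrix that has small entries and mixes rapidly. Set

$$\delta=\sqrt{\varepsilon_b},\qquad\xi=\sqrt{\delta\log b},\qquad B_{ij}=\min\{k_{ij}/b,\delta\}.$$

Since $\mathbb E_{\pi^\star}k^{-1}=1$, Jensen's inequality gives $\varepsilon_b\ge\mathbb E(1+b/k)^{-1}\ge1/(2b)$. In particular, $\eta\le c$ implies $m\le b$. Markov's inequality gives $\pi^\star(k>b\delta)\le\delta$.

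Let $H$ be the largest total mass of a matrix $G$ with $0\le G_{ij}\le k_{ij}/b-B_{ij}$ and all row and column sums at most one.

For a nonnegative matrix $W$ whose rows and columns fall short of sum one by positive vectors $\lambda,\lambda'$, call $W+\lambda\lambda'^\top/\|\lambda\|_1$ its *completion*. The completion is doubly stochastic. This is the rounding step of Altschuler et al. (2017).

**Lemma 2.** *Suppose $\xi\le c\gamma$. Fix a finite list of functions $\varphi(z,z')$ bounded by 4. With probability $1-O(b^{-10})$, there is a doubly stochastic $N$ with the following properties.*

*(a) $\max N_{ij}\le4\delta$ and $\|N-J\|\le1-\gamma/4$.*

*(b) $\|N-B\|_1+H\le C\xi b$.*

*(c) For each $\varphi$, with $\mathbb E'$ averaging over an independent pair $Z'=(X',Y')$,*

$$\sum_i\Big|\sum_jN_{ij}\varphi(Z_i,Z_j)-\mathbb E'[k(X_i,Y')\varphi(Z_i,Z')]\Big|\le C\xi b,$$

$$\sum_j\Big|\sum_iN_{ij}\varphi(Z_i,Z_j)-\mathbb E'[k(X',Y_j)\varphi(Z',Z_j)]\Big|\le C\xi b.$$

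*Proof.* **Population kernel.** Let $k_0=(1-\delta)\min\{k,b\delta\}$. Its deficits $\lambda(x)=1-\int k_0\,d\nu$ and $\lambda'(y)=1-\int k_0\,d\mu$ have a common mean $\delta'\in[\delta,2\delta]$. The kernel

$$k_1(x,y)=k_0(x,y)+\lambda(x)\lambda'(y)/\delta'$$

integrates to one in each variable, and $k_1\le b\delta+1/\delta\le3b\delta$.

For square-integrable $v(x),w(y)$, let $\bar v,\bar w$ be their means under the weights $\lambda/\delta'$ and $\lambda'/\delta'$. Then

$$\iint\frac{\lambda\lambda'}{\delta'}(v-w)^2=\int\lambda(v-\bar v)^2+\int\lambda'(w-\bar w)^2+\delta'(\bar v-\bar w)^2\ge\frac13\iint(k-k_0)(v-w)^2,$$

because $k-k_0\ge0$ has marginals $\lambda,\lambda'$. Hence $\iint k_1(v-w)^2\ge\frac13\iint k(v-w)^2$. Taking $v,w$ of mean zero and norm one shows that the kernel $k_1-1$ has operator norm at most $\sigma:=1-\gamma/3$.

**Independent samples.** We use the following form of Oliveira (2010, Lemma 1). Let $V_1,\dots,V_n$ be i.i.d. vectors with $\|V_1\|^2\le K$ and $\|\mathbb EV_1^{\otimes2}\|\le1$. Then, for $0<t\le1$,

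$$\Pr\Big(\Big\|\frac1n\sum_i V_i^{\otimes2}-\mathbb EV_1^{\otimes2}\Big\|>t\Big)\le4n^2e^{-cnt^2/K}.$$

The bound is dimension-free, so it extends to separable Hilbert spaces by finite-rank approximation.

Take $n=\lceil b/2+C\sqrt{b\log b}\rceil$ and mutually independent $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$. Apply the inequality to $k_1(x_i,\cdot)-1\in L^2(\nu)$, with $K=3b\delta$. Their empirical second moment has norm at most $\sigma^2+C\xi\le1$. Given the $x_i$, this is also the norm of the second moment of

$$V(y)=n^{-1/2}\big(k_1(x_i,y)-1\big)_{i\le n},\qquad y\sim\nu .$$

Replace $V(y)$ by zero when $n^{-1}\sum_ik_1(x_i,y)>2$. This only decreases the second moment, and it ensures $\|V\|^2\le Cb\delta$. By Bernstein's inequality, with high probability it changes none of the $V(y_j)$. A second application gives

$$\big\|(k_1(x_i,y_j)-1)_{i,j\le n}\big\|\le n(\sigma+C\xi),\tag{8}$$

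with total failure probability $O(b^{-30})$.

**Paired samples.** Let $N^1_{ij}=k_1(X_i,Y_j)/b$, and let $E$ be the off-diagonal part of $N^1-J$. Draw $U\subseteq[b]$ uniformly. Given $U$, the samples $(X_i)_{i\in U}$ and $(Y_j)_{j\notin U}$ are independent. Both have size at most $n$ with high probability. By (8), $\|E_{U\times U^c}\|\le(\sigma+C\xi)/2$ with probability $1-O(b^{-30})$.

By Markov's inequality, for batches outside an event of probability $O(b^{-15})$, this bound fails for at most a fraction $b^{-15}$ of the sets $U$. Every block has norm at most $b$. So for unit vectors $v,w$,

$$v^\top Ew=4\,\mathbb E_U[v_U^\top Ew_{U^c}]\le2(\sigma+C\xi)\,\mathbb E_U\big[\|v_U\|\|w_{U^c}\|\big]+4b^{-14}.$$

The last expectation is at most $1/2$. Restoring the diagonal gives $\|N^1-J\|\le\sigma+C\xi$.

**Rounding.** Given $Z_i$, the off-diagonal entries of row $i$ of $N^1$ are independent, lie in $[0,3\delta]$, and have mean $1/b$. The same holds for columns. By Bernstein's inequality and a union bound, all row and column sums lie within $C_0\xi$ of one.

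Let $N$ be the completion of $N^1/(1+2C_0\xi)$. All deficits lie in $[C_0\xi/2,3C_0\xi]$, so the added entries are $O(\xi/b)$. This proves (a).

**Averages.** The same Bernstein bound shows that $\sum_jB_{ij}\varphi(Z_i,Z_j)$ is within $C\xi$ of

$$\mathbb E'[\min\{k(X_i,Y'),b\delta\}\,\varphi(Z_i,Z')].$$

Removing the truncation costs at most $4\lambda(X_i)$, and Hoeffding's inequality gives $\sum_i\lambda(X_i)\le C\xi b$. Columns are symmetric. Thus (c) holds with $B$ in place of $N$.

Including $\varphi=1$ in the list gives $\sum B_{ij}\ge(1-C\xi)b$. Also $N\ge(1-C\xi)B$ entrywise and $\sum N_{ij}=b$. Hence $\|N-B\|_1\le C\xi b$, and (c) follows.

Finally, off-diagonal entries contribute at most $b\iint(k-b\delta)_+\le b\delta$ to $\mathbb EH$. Diagonal entries contribute at most $b\,\pi^\star(k>b\delta)\le b\delta$. Changing one pair alters one row and one column, so it changes $H$ by at most 2. McDiarmid's inequality completes (b). ∎

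### B.3 Stability of calibration

Let $\phi,\phi'\in\mathbb R^b$ have means $\bar\phi,\bar\phi'$. By Lemma 2(a),

$$\sum N_{ij}(\phi_i-\phi'_j)^2\ge\frac\gamma4\big(\|\phi-\bar\phi\|^2+\|\phi'-\bar\phi'\|^2\big)+b(\bar\phi-\bar\phi')^2.$$

If $\phi$ has median zero, then $b\bar\phi^2\le\|\phi-\bar\phi\|^2$, and so

$$\|\phi\|^2+\|\phi'\|^2\le\frac C\gamma\sum N_{ij}(\phi_i-\phi'_j)^2.\tag{9}$$

**Lemma 3.** *On the event of Lemma 2, if $\zeta\le1$, then*

$$\|P_{\bar f}-N\|_1\le\rho b,\qquad \rho:=C\sqrt{(\xi+\zeta)/\gamma}.$$

*Proof.* Write $P_{ij}=(k_{ij}/b)e^{h_{ij}+\alpha_i-\beta_j}$, where $|h|\le\zeta$ and $\alpha$ has median zero. Clip $\alpha,\beta$ to $[-1,1]$ to obtain $\phi,\phi'$. Then $D_{ij}=\phi_i-\phi'_j$ lies between $0$ and $\alpha_i-\beta_j$, and $|D_{ij}|\le2$.

Where $D>0$, we have $P\ge B(1+D-\zeta)$. Where $D<0$, write $P=Be^{h+\alpha-\beta}+G$. The first term is at most $B(1-|D|/3+2\zeta)$. The second satisfies $0\le G\le\min\{P,\,3(k/b-B)\}$. Setting $G=0$ elsewhere, we get $\sum G_{ij}\le3H$. Entrywise,

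$$(P-B)D\ge\tfrac13BD^2-4\zeta B-2G.$$

Since $P$ and $N$ have the same margins, $\sum(P-B)D=\sum(N-B)D$. Lemma 2(b) therefore gives $\sum ND^2\le C(\xi+\zeta)b$. By (9),

$$\|\phi\|^2+\|\phi'\|^2\le C(\xi+\zeta)b/\gamma .$$

Now $P_{ij}\ge B_{ij}(1-\zeta-|\phi_i|-|\phi'_j|)$ for every entry, because the right side is nonpositive when either potential is clipped. Hence

$$\|P-N\|_1=2\sum(N-P)_+\le4\|N-B\|_1+2(\zeta b+\|\phi\|_1+\|\phi'\|_1).$$

Cauchy–Schwarz completes the proof. ∎

### B.4 Screening and the weight of deleted walks

Assume the hypotheses of Theorem 2 and put $\tau=5\sqrt{\ell\rho}$. From the definitions,

$$\xi/\gamma\le\ell\,\varepsilon_b^{1/4},\qquad\delta,\xi,\zeta,\rho\le\tau\le C\ell(\varepsilon_b+\zeta)^{1/16},\qquad m^5\tau\le C\eta .$$

Thus Lemmas 2 and 3 apply, $m\tau$ is small, and $b\tau\ge1$.

Let $t_i$ be the $\|\cdot\|_1$ distance from row $i$ of $(PP^\top)^\ell$ to the uniform law. Let $\mathcal E$ be the event that both of the following hold:

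- $\{i:t_i\le1/8\}\subseteq A\subseteq\{i:t_i\le1/4\}$.
- Some doubly stochastic $N$ satisfies Lemma 2(a) and $\|P-N\|_1\le\rho b$.

This event is invariant under permutations of the $Y$'s. Each empirical law in the screening step has mean error at most $10^{-2}$. By McDiarmid's inequality, its error exceeds $1/16$ with probability at most $e^{-12b}$. So $\Pr(\mathcal E^c)=O(b^{-10})$. For the rest of this subsection we work on $\mathcal E$.

**Few rows are removed.** Multiplication on either side by a doubly stochastic matrix does not increase $\|\cdot\|_1$. Also $\|(NN^\top)^\ell-J\|\le b^{-4}$. Telescoping gives $\sum_it_i\le2\ell\rho b+b^{-2}$, so $|A^c|\le\tau^2b$.

**The remaining rows mix.** The $A\times A$ block of the symmetric matrix $(PP^\top)^\ell-J$ has absolute row sums at most $1/4$, and hence norm at most $1/4$. For a unit vector $v\perp\mathbf 1$ supported on $A$, Jensen's inequality gives

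$$(v^\top PP^\top v)^\ell\le v^\top(PP^\top)^\ell v\le1/4 .$$

Let $W$ be $(1-\tau)P$ with the rows outside $A$ set to zero. By Courant–Fischer, its second singular value is at most $2^{-1/\ell}\le1-1/(2\ell)$. Its deficits satisfy

$$\|\lambda\|,\|\lambda'\|\le2\tau\sqrt b,\qquad\tau b\le\|\lambda\|_1\le2\tau b .$$

Its completion $Q$ thus has $\|Q-W\|\le4\tau$. By Weyl's inequality, $\|Q-J\|\le1-1/(4\ell)$. Consequently

$$\|Q-N\|_1\le5\tau b,\qquad\|Q^t-J\|\le b^{-8}\quad(t\ge m/3).\tag{10}$$

In particular, the entries of these powers are at most $2/b$. Permuting the $Y$'s permutes the columns of $Q$.

**Little weight is deleted.** Define $r(\omega)=P(\omega)e^{\Delta_{f_\star-\bar f}(\omega)/2}$ when $\chi(\omega)=1$, and $r(\omega)=0$ otherwise. For distinct indices, $r(\omega)=(1+O(m\tau))W(\omega)$. Thus $r(\omega)\le2Q(\omega)$ for all $\omega$, and

$$\sum_{\omega\ni i}r(\omega)\le2m(Q^m)_{ii}\le4m/b.\tag{11}$$

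Replacing one factor at a time gives

$$\sum_\omega\{Q(\omega)-W(\omega)\}\le m\operatorname{tr}\big((Q-W)Q^{m-1}\big)\le4m\tau .$$

Walks that coincide at two given positions, at cyclic distance $1\le t\le m/2$, have total $Q$-weight

$$\sum_j(Q^t)_{jj}(Q^{m-t})_{jj}\le\frac2b\big(\operatorname{tr}N^t+t\|Q-N\|_1\big)\le8\delta+10t\tau .$$

Summing over pairs of positions and combining these bounds,

$$\sum_{\omega\in[b]^m}|r(\omega)-Q(\omega)|\le Cm^3\tau.\tag{12}$$

### B.5 Proof of Theorem 2

Set $r=0$ outside $\mathcal E$, write $\Delta=\Delta_s$, and define

$$\psi=\frac bm\sum_\omega r\Delta,\qquad\mathcal H=\frac b{2m}\sum_\omega r\Delta^2,\qquad F=\psi+S.$$

Note that $|\Delta|\le2m$. Bound (12) alone allows an error in $\psi$ of order $bm^3\tau$, far above $\sqrt b$. We use reversal symmetry to bound its second moment instead.

**Step 1: curvature.** Put $e_{ij}=s_{ij}-s_{ii}$, and apply Lemma 2(c) to $e$ and $e^2$. Because $s$ is centered, the population column average of $e$ is zero. The population row average of $e^2$ is bounded and has mean $2\mathcal I$. Let $V_{ij}=Q_{ij}e_{ij}$. By (10) and Hoeffding's inequality, with probability $1-O(b^{-10})$,

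$$\|\mathbf 1^\top V\|_1\le C\tau b,\qquad\frac1b\sum Q_{ij}e_{ij}^2=2\mathcal I+O(\tau).$$

Expanding the square gives

$$\frac1m\sum_\omega Q(\omega)\Delta^2=\sum_{i,j}Q_{ij}e_{ij}^2(Q^{m-1})_{ji}+\sum_{t=0}^{m-2}\operatorname{tr}(VQ^tVQ^{m-2-t}).$$

The first term is $2\mathcal I+O(\tau)$. In each trace, one exponent is at least $m/3$. Replacing that power by $J$ costs $O(b^{-7})$ and leaves $b^{-1}\mathbf 1^\top VQ^{t'}V\mathbf 1$, where $t'$ is the other exponent. This is $O(\tau)$, since the entries of $V\mathbf 1$ are bounded by 2. Together with (12),

$$\mathcal H=b\{\mathcal I+O(m^4\tau)\}.$$

On the exceptional event, $0\le\mathcal H\le Cmb$. Hence

$$\mathbb E|\mathcal H-b\mathcal I|\le Cbm^4\tau.\tag{13}$$

**Step 2: reversal.** Let $\mathsf M_0$ be the restriction of $\mathsf M$ to the invariant set $\mathcal E\cap\{\chi=1\}$, so that $\mathsf M_0[G]=\mathbb E\sum_\omega rG$. For a bounded function $G$ of the batch and $A$, Lemma 1 gives

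$$\mathbb E[\psi G]=\frac b{2m}\mathsf M_0[\Delta\,(G-G\circ T)].\tag{14}$$

Since $S\circ T-S=\Delta$, we obtain $\mathbb E\psi S=-\mathbb E\mathcal H$. Therefore

$$\mathbb EF^2=\mathbb E\psi F+b\mathcal I-\mathbb E\mathcal H.\tag{15}$$

**Step 3: locality.** On $\mathcal E$, identity (3) for $Q$ and (10) give

$$F=\langle Q,s\rangle+R+O(b^{-6}),\qquad R=\frac bm\sum_{\omega'}\{r(\omega')-Q(\omega')\}\Delta(\omega').$$

Re-pairing along $\omega$ leaves $\langle Q,s\rangle$ unchanged. It also leaves unchanged every term of $R$ whose walk $\omega'$ avoids $\omega$. Put $d_i=\sum_{\omega'\ni i}|r(\omega')-Q(\omega')|$. Then

$$|F\circ T-F|\le2b\sum_{i\in\omega}(d_i+d_i\circ T)+O(b^{-6}).$$

By invariance, the terms $d_i$ and $d_i\circ T$ contribute equally under $\mathsf M_0$. By (11) and (12),

$$\mathsf M_0\Big[\sum_{i\in\omega}d_i\Big]\le\frac{4m}b\cdot m\cdot Cm^3\tau .$$

Since $\mathsf M_0[1]\le4$, identity (14) yields $|\mathbb E\psi F|\le Cbm^5\tau$. With (13) and (15),

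$$\mathbb E(\psi+S)^2\le Cbm^5\tau.$$

**Step 4: sampled walks.** In the first two derivatives of $L$, the walks with $\chi=b^{-2}$ contribute $O(1)$ and $O(m)$, because $\operatorname{tr}P^m\le b$. The first two derivatives of $\widehat L$ are always $O(b^2)$ and $O(mb^2)$, so $\mathcal E^c$ is negligible in (6).

On $\mathcal E$, each of the $b^2$ sampled walks contributes at most $C\chi(\omega)P_{\omega_m\omega_1}$ to $|\widehat\psi|$. The variance of $\widehat\psi$, given the batch and $A$, is therefore at most

$$Cb\sum_\omega Q(\omega)P_{\omega_m\omega_1}+C\le C\sum_{i,j}Q_{ij}P_{ij}+C\le Cb(\delta+\rho).$$

The last step uses $P\le N+|P-N|$. The conditional variance of $\widehat{\mathcal H}$ obeys the same bound multiplied by $m^2$. Since $b\tau\ge1$ and $m^5\tau\le C\eta$, this proves (6).

Finally, $1-\operatorname{eff}(\widehat\psi)=\min_t\mathbb E(S-t\widehat\psi)^2/(b\mathcal I)$. Take $t=-1$. ∎

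### B.6 Proof of Theorem 3

Give each unpaired observation an unobserved partner, so that $\psi$ is a randomized function of $n$ independent pairs. It sees only one coordinate of each added pair. Since $s$ is centered, $\mathbb E\psi S=\mathbb E[\psi\sum_{i\le n}s_{ii}]$.

For bounded $v,w$ and small $t,t'$, the law proportional to $(1+tv(x))(1+t'w(y))\pi^\star$ also has score $f_\star$. Exactness gives

$$\mathbb E\Big[\psi\prod_{i\le n}(1+tv(X_i))(1+t'w(Y_i))\Big]=0.$$

Extract the coefficient of $tt'$ and apply the monotone class theorem. Then $\mathbb E[\psi\sum_{i,j\le n}g_{ij}]=0$ for every bounded measurable $g$. Take $g=s\,\mathbf 1\{k>n\}$. As $\mathbb E\psi=0$,

$$(\mathbb E\psi S)^2\le\mathbb E\psi^2\cdot\operatorname{Var}\Big(\sum_i(s-g)_{ii}-\sum_{i\ne j}g_{ij}\Big).\tag{16}$$

Put

$$a_1=\mathbb E_{\pi^\star}[s^2;\,k\le n],\qquad a_2=\mathbb E_{\pi^\star}[s^2n/k;\,k>n]=n\iint g^2\,d\mu\,d\nu .$$

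The first sum in (16) has variance at most $na_1$. For the second, use the Hoeffding decomposition $g=g_0+g_1(x)+g_2(y)+g_{12}(x,y)$ under $\mu\otimes\nu$.

Markov's inequality gives $\nu\{y:k(x,y)>n\}\le1/n$. Cauchy–Schwarz then gives $\int g_1^2\,d\mu\le a_2/n^2$. So $(n-1)\sum_ig_1(X_i)$ has variance at most $na_2$, and likewise for $g_2$.

The terms $g_{12}(X_i,Y_j)$, $i\ne j$, are uncorrelated unless their index sets coincide. Their sum has variance at most $2na_2$. The variance in (16) is thus at most

$$n\big(\sqrt{a_1}+(2+\sqrt2)\sqrt{a_2}\big)^2\le13\,n(a_1+a_2).$$

Substituting into (2) gives (7). ∎

### B.7 Proof of Theorem 4

Constants here may depend on the dimension of $\theta$. Let $\iota=\|\mathcal I^{-1}\|^{-1}$. Both losses ignore additive terms, so we may replace $g$ by $s$. Note that $\varepsilon_b\le(n/b)\varepsilon_n$ for $b\le n$.

**The pilot.** Let $b=\lceil n/\log n\rceil$ and $t=n^{-a/20}$. Apply Lemma 2 to the entries of $s$ and $ss^\top$, and Lemma 3 to $P_\star=P_{f_\star}$. Then $\xi\le\rho\le n^{-a/8+o(1)}$. With probability tending to one, we also have $\|\sum_is_{ii}\|\le\rho b$.

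We claim that, on this event, $(\theta-\theta_\star)^\top\nabla L_0(\theta)>0$ whenever $\theta=\theta_\star+tv$ with $\|v\|=1$. Suppose not. Put $h=tv^\top s$ and

$$z_{ij}=\log\frac{(P_{f_\theta})_{ij}}{(P_\star)_{ij}}=h_{ij}+\alpha_i-\beta_j,$$

where $\alpha$ has median zero. By Lemma 2(c) and Lemma 3,

$$\sum P_\star(e^z-1)z=\langle P_{f_\theta}-P_\star,h\rangle\le\langle\mathrm{Id}-P_\star,h\rangle\le C\rho b.$$

Since $(e^z-1)z\ge\frac12\min\{1,z^2\}$, it follows that $\sum N\min\{1,z^2\}\le C\rho b$.

Form $\phi,\phi',D$ by clipping as in Lemma 3. Then $|D|\le\min\{2,|z|+t\}$, so $\sum ND^2\le Ct^2b$. By (9), at most $Ct^2b/\gamma$ potentials are clipped. On entries with neither potential clipped, $h+D=z$. On all entries, $|h+D|\le3$. Hence

$$\frac1b\sum N|h+D|\le C(\sqrt\rho+t^2/\gamma)=o(t\iota).$$

On the other hand, $D$ is bounded and additive, so Lemma 2(c) and Hoeffding's inequality give

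$$\frac1b\sum N(h+D)\,v^\top s\ge t\iota-C\xi=(1-o(1))t\iota .$$

These bounds contradict each other, uniformly in $v$. This proves the claim. By convexity, $\bar\theta$ exists and $\|\bar\theta-\theta_\star\|\le t$.

**The correction.** Now let $b\sim n$ be the size of the second batch, and condition on the pilot. Theorem 2 applies with $\zeta=t$ and $\eta=n^{-\Omega(1)}=o(\iota)$. Applying it coordinatewise and using polarization,

$$\nabla\widehat L(\theta_\star)=-S+o_P(\sqrt{b\iota}),\qquad\nabla^2\widehat L(\theta_\star)=b\mathcal I+o_P(b\iota).$$

By (5), $\nabla^2\widehat L(\theta)$ lies between the multiples $e^{\pm m\|\theta-\theta_\star\|}$ of $\nabla^2\widehat L(\theta_\star)$. Since $m/\sqrt{b\iota}\to0$, we have, uniformly over bounded $w$,

$$\widehat L\big(\theta_\star+(b\mathcal I)^{-1/2}w\big)-\widehat L(\theta_\star)=-w^\top(b\mathcal I)^{-1/2}S+\tfrac12\|w\|^2+o_P(1).$$

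The vector $(b\mathcal I)^{-1/2}S$ has identity covariance and independent summands bounded by $(b\iota)^{-1/2}\to0$. It is asymptotically standard normal by Lindeberg's theorem. By convexity, a minimizer exists with probability tending to one and satisfies

$$(b\mathcal I)^{1/2}(\widehat\theta-\theta_\star)=(b\mathcal I)^{-1/2}S+o_P(1).\qquad∎$$

## C Discussion and Limitations

All results assume correct specification. Theorem 1 needs nothing further, but global convergence is proved only for linear scores. The efficiency theorem needs bounded centered features and a known lower bound on the gap. Its constants and exponents are not optimized: it locates the asymptotic threshold and gives no useful numerical guarantee at everyday batch sizes. The operation count excludes calibration and score evaluation, and we report no experiments.

The converse concerns gradients that are exactly unbiased for all marginals. It is not a minimax bound over biased estimators, and it weakens when unpaired observations outnumber pairs exponentially. The best efficiency in that regime, and the behavior at $R=I$, remain open.
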